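\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Dd}{\mathcal{D}}

\title{Slight entanglement and quasi-polynomial state learnability\\ under Pauli measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pure $n$-qubit state whose Schmidt rank is at most $L$ across every bipartition can be simulated under Pauli measurements in time $\poly(n,L)$. What does it cost to learn such a state from measurements that the learner does not choose? We show that, for any distribution over Pauli measurements, expectation values known to within $\epsilon/5$ suffice to predict new ones to within $\epsilon$ in classical time $\exp(L^{O(1/\epsilon^4)}\log^3 n)$, where $L\geq2$. The hypothesis is a classical circuit rather than a quantum state. At fixed accuracy the time is quasi-polynomial for polylogarithmic $L$. Assuming subexponential hardness of low-noise learning parity with noise, this range of $L$ is the largest possible for data of fixed precision, and even matrix product states of bond dimension $2$ need time $\exp(n^{\Omega(1)})$. The algorithm comes from a general condition on a classical simulation. The same condition shows that states of constant stabiliser rank are learnable under Pauli measurements in polynomial time.
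\end{abstract}

\section{Introduction}

In PAC learning of a quantum state, the learner sees expectation values of measurements drawn from an unknown distribution and must predict the expectation value of a fresh one. Aaronson proved that linearly many examples contain enough information for this \cite{Aar07}. Extracting the information can be computationally hard, and few classes of states are known for which it is not. The standard example is that of stabiliser states under Pauli measurements \cite{Roc18}.

Stabiliser states are also classically simulable, and Yoganathan asked what a simulation must offer in order to yield a learning algorithm \cite{Yog19}. The main test case is the class of slightly entangled states, whose Schmidt rank is at most $L$ across every bipartition and which can be simulated by Vidal's method \cite{Vid03}. It is stated in \cite{Yog19} that for polynomial $L$ these states are efficiently learnable, under a class of measurements that includes all Pauli measurements. The argument reduces learning to a system of polynomial equations, but gives no efficient way to solve that system. We know of no proof of such a bound, even for $L=2$.

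In this work we find how much entanglement a learner can tolerate under Pauli measurements, at fixed accuracy and up to a polynomial in the exponent. Slightly entangled states can be learned under every distribution in time
\[
\exp\big(L^{O(1/\epsilon^4)}\log^3 n\big)
\]
from data of precision $\epsilon/5$ (Theorem~\ref{thm:ent}). Only the average entanglement entropy of a balanced cut matters. Under a subexponential learning parity with noise (LPN) assumption, data of fixed precision require time $\exp(\Omega(L))$ for all $L$ up to a small power of $n$ (Theorem~\ref{thm:hard}). Thus simulation is polynomial in the Schmidt rank while learning is exponential in it. Under the same assumption, bounding the rank across contiguous cuts alone does not help, although it suffices for simulation.

The algorithm rests on a condition that we call few-query simulation. It asks that the expectation value be determined by a few questions about the measurement, of the two kinds used by known learning algorithms. One kind is a real, non-negative linear function, as in an ontological model. The other is a linear-algebraic test modulo $2$, as in the stabiliser formalism. Each kind can be learned separately. The difficulty is that in a superposition they occur together, and a small error in the real part acts as noise on the parities, which defeats Gaussian elimination. We show that the real part can be frozen by conditioning on an event that can be found by search (Theorem~\ref{thm:main}). As a second example we obtain time $n^{O(r^2)}\poly(1/\epsilon)$ for states of stabiliser rank $r$ under Pauli measurements (Theorem~\ref{thm:stab}), a class whose PAC learnability is raised in \cite{BMEL24}.

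Our hypotheses predict expectation values but need not come from a quantum state, like the `preparations' of \cite{Yog19}. Also, our time bound for slightly entangled states is quasi-polynomial rather than polynomial. We therefore do not establish efficient learnability in the strict sense of \cite[Definition 2]{Yog19}.

If the learner holds copies of the state and chooses its own measurements, polynomial-time algorithms are known for matrix product states \cite{Cra10,CC26}, and there are algorithms for superpositions of structured states \cite{AD26}. These do not apply to an arbitrary distribution of examples. Some restriction on the noise is also necessary, since single measurement outcomes make even stabiliser states LPN-hard to learn \cite{GL22}. For purely classical functions of a few large-margin halfspaces, see \cite{KS08}. We credit the other ideas that we borrow where they are used.

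\subsubsection*{Organisation}

Section~\ref{sec:prelims} fixes the learning model. Section~\ref{sec:cond} introduces few-query simulation and proves that it implies learnability. Sections~\ref{sec:ent} and~\ref{sec:stab} contain the two examples, and Section~\ref{sec:hard} the lower bounds. One lemma about entanglement is proved in the Appendix.

\section{Classical simulation and learnability from approximate data}
\label{sec:prelims}

We describe a two-outcome measurement by an observable $E$ with outcomes $\pm1$, and write $f_\rho(E)=\Tr(E\rho)$. Running a circuit and then measuring one line is a measurement of this form. If the circuit is Clifford, of any size, then $E$ is a Pauli operator up to a known sign, which we drop. By Pauli measurements we therefore mean the set $\{I,X,Y,Z\}^{\otimes n}$. Throughout, $n\geq2$.

\begin{definition}\label{def:learn}
\textit{(Learnability)} Let $\Cc_n$ be a class of $n$-qubit states and $\Mm_n$ a set of measurements with descriptions of length $\poly(n)$. A classical algorithm learns $\Cc$ under $\Mm$ with precision $\eta$, accuracy $\epsilon$ and confidence $\delta$ if the following holds for every $\rho\in\Cc_n$ and every distribution $\Dd$ on $\Mm_n$.
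\begin{itemize}
\item It receives as many independent draws $E_1,\dots,E_m$ from $\Dd$ as it requests, with arbitrary numbers $y_i$ satisfying $|y_i-f_\rho(E_i)|\leq\eta$.
\item With probability at least $1-\delta$ it outputs a circuit $h$ such that
\[
\Pr_{E\sim\Dd}\big[\,|h(E)-f_\rho(E)|>\epsilon\,\big]\leq\delta .
\]
\end{itemize}
The running time includes the size of $h$.
\end{definition}

Exact training data are a special case, so our algorithms apply to them too.

\begin{definition}
\textit{(Slightly entangled states)} A pure state $\psi$ is $L$-entangled if its Schmidt rank is at most $L$ across every bipartition of the qubits. Its mean entanglement $s(\psi)$ is the von Neumann entropy of a uniformly random set of $\lfloor n/2\rfloor$ qubits, averaged over the set.
\end{definition}

Entropies use natural logarithms, so an $L$-entangled state has $s(\psi)\leq\ln L$. Such a state is a matrix product state of bond dimension $L$, and given that description its Pauli expectation values can be computed in time $\poly(n,L)$ \cite{Vid03}. The converse fails, because bond dimension only constrains the cuts between an initial segment of the qubits and the rest.

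\section{Few-query simulation}
\label{sec:cond}

Consider how two familiar simulations use their description of the state. The Gottesman--Knill algorithm needs only to know whether $P$ or $-P$ lies in the stabiliser group. A polynomial-size ontological model needs only one number, $\sum_\lambda p(\lambda)f(\lambda,E)$, where $p$ is a distribution over ontic states and $f$ is the response function. Each simulation asks very few questions, although each question involves many parameters of the state. We now allow a simulation to ask questions of both kinds.

A \emph{feature map} is a function $x:\Mm_n\to\{0,1\}^N$, with $N\geq n$, that does not depend on the state, can be computed in time $\poly(N)$, and has one coordinate identically equal to $1$. Fix also an integer $U\geq2$.

\begin{definition}
\textit{(Queries)} An ontological query is a function $u(E)=\sum_{\lambda=1}^N w_\lambda x_\lambda(E)$, with all $w_\lambda\geq0$, whose values lie in $[1,U]$. A linear query asks whether $x(E)\in W$, for a subspace $W\subseteq\F^N$.
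\end{definition}

\begin{definition}\label{def:sim}
\textit{(Few-query simulation)} A class $\Cc$ has a $(k,K,\gamma,\eta)$ simulation under $\Mm$ if for every $\rho\in\Cc_n$ there are ontological queries $u_1,\dots,u_k$ and $K$ linear queries with the following property. If $E$ and $E'$ give the same answers to the linear queries, and $|\ln u_j(E)-\ln u_j(E')|\leq\gamma$ for all $j$, then $|f_\rho(E)-f_\rho(E')|\leq\eta$.
\end{definition}

The learner knows the feature map and the parameters. It knows neither the queries nor the rule that turns their answers into an expectation value. In particular, the condition does not presuppose that anything can be inverted.

\begin{theorem}\label{thm:main}
Let $0<\gamma\leq1$ and $0<\eta\leq1/10$. If $\Cc$ has a $(k,K,\gamma,\eta)$ simulation under $\Mm$, then it is learnable with precision $\eta$, accuracy $5\eta$ and confidence $\delta$ in time
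\[
\poly(1/\eta,1/\delta)\cdot\exp O\Big((K+1)\log N+k^3(K+1)\gamma^{-2}\log^3(NU)\Big).
\]
\end{theorem}

We need one lemma for each kind of query. The first freezes all the ontological queries at once. A \emph{conjunction} is the event that certain specified features all equal $1$. The lemma is in the spirit of rectangle bounds in communication complexity \cite{Kla03}.

\begin{lemma}\label{lem:freeze}
Let $\mu$ be a finitely supported distribution over measurements, let $u_1,\dots,u_k$ be ontological queries with $k\geq1$, and let $\gamma,\zeta\in(0,1)$. Put
\[
q=\lceil k\ln U/\gamma\rceil,\qquad b=\lceil(2/\gamma)\ln(4k/\zeta)\rceil,\qquad t=kqb .
\]
There are numbers $a_1,\dots,a_k$ and a conjunction $C$ of at most $t$ features such that $\mu(C)\geq\frac14((N+1)U)^{-t}$ and
\[
\mu\big(\,|\ln u_j-a_j|\leq\gamma\text{ for all }j\ \big|\ C\,\big)\geq1-\zeta .
\]
\end{lemma}

\begin{proof}
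For a vector $\tau$ of $k$ non-negative integers, let $\Psi(\tau)=\ln\Ex_\mu\prod_ju_j^{b\tau_j}$. Let $\mu_\tau$ be the distribution proportional to $\mu\prod_ju_j^{b\tau_j}$. The function $\Psi$ is convex, and its increments $\Psi(\tau+e_j)-\Psi(\tau)=\ln\Ex_{\mu_\tau}u_j^b$ lie in $[0,b\ln U]$. So the second differences
\[
\Delta_j(\tau)=\Psi(\tau+e_j)-2\Psi(\tau)+\Psi(\tau-e_j)
\]
are non-negative, and their sum over $\tau_j=1,\dots,q$ is at most $b\ln U$. Averaging over $\{1,\dots,q\}^k$ gives a $\tau$ with $\sum_j\Delta_j(\tau)\leq b\gamma$.

Set $a_j=(\Psi(\tau+e_j)-\Psi(\tau-e_j))/(2b)$. Then, for either sign,
\[
\Ex_{\mu_\tau}\exp\big(\pm b(\ln u_j-a_j)\big)=e^{\Delta_j(\tau)/2}\leq e^{b\gamma/2}.
\]
By Markov's inequality, the bad event that $|\ln u_j-a_j|>\gamma$ for some $j$ has $\mu_\tau$-probability at most $2ke^{-b\gamma/2}\leq\zeta/2$.

Now expand $\prod_ju_j^{b\tau_j}=\sum_Cw_C\mathbf 1_C$. The sum runs over at most $(N+1)^t$ conjunctions of at most $t$ features, and $w_C\geq0$. This writes $\mu_\tau$ as a mixture of the distributions $\mu(\cdot\,|\,C)$, with weights $\pi_C=w_C\mu(C)e^{-\Psi(\tau)}$. Since $\Psi\geq0$, and $w_C\leq U^t$ whenever $\mu(C)>0$, we have $\pi_C\leq U^t\mu(C)$. Hence the conjunctions with $\mu(C)<\frac14((N+1)U)^{-t}$ have total weight at most $1/4$. Those on which the bad event has conditional probability greater than $\zeta$ have total weight at most $1/2$. Some conjunction is in neither group.
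\end{proof}

The second lemma handles the linear queries when there is no noise. It combines the nested closure algorithm of \cite{HSW90} with linearisation, as in \cite{AG11}.

\begin{lemma}\label{lem:closure}
Let $N'=(N+1)^K$. There is a set $\mathcal H$ of at most $2^{(K+1)N'^2}$ classifiers, and a procedure that maps any set $T$ of $\pm1$-labelled measurements to a member of $\mathcal H$ in time $\poly(N,N',|T|)$. If the labels are a function of the answers to some $K$ linear queries, the output classifies all of $T$ correctly.
\end{lemma}

\begin{proof}
Let $\hat x(E)$ list all products of at most $K$ features, including the empty product. It is a non-zero vector over $\F$ of length at most $N'$. Let $T_1$ be the positive examples. For $j=1,\dots,K+1$, let $V_j$ be the span of $\hat x(T_j)$, and let $T_{j+1}$ be the examples with label $(-1)^j$ and $\hat x(E)\in V_j$. The spaces $V_j$ are nested. The classifier finds the largest $j\leq K+1$ with $\hat x(E)\in V_j$, taking $j=0$ if there is none, and answers $+1$ exactly when $j$ is odd. It is specified by $K+1$ subspaces, which gives the bound on $|\mathcal H|$.

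Suppose the labels depend only on the pattern $z(E)=\{l:x(E)\in W_l\}$, for subspaces $W_1,\dots,W_K$. We claim that if $\hat x(E)\in V_j$, then $z(E')\subseteq z(E)$ for some $E'\in T_j$. For each $l\notin z(E)$ choose a linear form that vanishes on $W_l$ and equals $1$ at $x(E)$. The product of these forms is a linear function of $\hat x$. It equals $1$ at $E$ and vanishes at every $E'$ with $z(E')\not\subseteq z(E)$. If all of $T_j$ were of this kind, the product would vanish on $V_j$, a contradiction.

When $E\in T_{j+1}$ the inclusion is strict, since $E$ and $E'$ have different labels. So patterns in $T_j$ have size at least $j-1$, and $T_{K+2}$ is empty. Finally, a misclassified example whose largest index is $j$ would belong to $T_{j+1}$. This contradicts the maximality of $j$, or the emptiness of $T_{K+2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M=10((K+1)N'^2+3)$ and $\zeta=1/(10M)$. Let $t$ be given by Lemma~\ref{lem:freeze} with $\gamma/2$ in place of $\gamma$, or let $t=0$ if $k=0$. Put $\alpha=\frac18((N+1)U)^{-t}$. The algorithm has four steps.

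\begin{enumerate}
\item \emph{Reduce to classification.} Fix $\theta\in\eta\mathbb Z\cap[-2,2]$. Label an example $+1$ if $y_i\geq\theta+4\eta$ and $-1$ if $y_i\leq\theta$, and ignore it otherwise. Examples with opposite labels have values of $f_\rho$ at least $2\eta$ apart. So they cannot satisfy the hypothesis of Definition~\ref{def:sim}.

\item \emph{Find a weak classifier.} Let $\mu$ be any distribution on the labelled examples. For every conjunction $C$ of at most $t$ features with $\mu(C)>0$, draw $M$ examples from $\mu(\cdot\,|\,C)$ and apply Lemma~\ref{lem:closure}. Set the resulting classifier to $0$ outside $C$. Return one whose correlation with the labels under $\mu$ is at least $\alpha$, if there is one.

This succeeds with probability at least $1/2$. Indeed, take $C$ from Lemma~\ref{lem:freeze}, or the trivial conjunction if $k=0$. Call an example in $C$ good if every $\ln u_j$ is within $\gamma/2$ of $a_j$. By step 1, the labels of good examples are a function of the linear queries. With probability at least $0.9$ all $M$ draws are good. In that case they are independent draws from the good part of $C$, and the output fits them all. Except with probability $|\mathcal H|e^{-M/10}\leq e^{-3}$, it then has error at most $1/10$ on the good part. Its error on $C$ is at most $1/10+\zeta\leq1/5$, so its correlation is at least $\frac35\mu(C)\geq\alpha$.

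\item \emph{Boost} \cite{FS97}. Give every labelled example weight $1$. In each round, repeat step 2 on the normalised weights until it returns a classifier $g$. Multiply the weight of each example $E$ with label $\ell$ by $1-\alpha\ell g(E)$. After $R$ rounds the total weight is at most $m(1-\alpha^2)^R$. An example on which the sum of the classifiers does not have the correct sign has weight at least $(1-\alpha^2)^{R/2}$. So for $R>2\alpha^{-2}\ln m$, the sign $h_\theta$ of this sum is correct on every labelled example.

\item \emph{Combine the thresholds.} Let $h(E)$ be the least $\theta$ with $h_\theta(E)=-1$, or $2$ if there is none. Then $y_i-4\eta<h(E_i)\leq y_i+\eta$. Hence $|h(E_i)-f_\rho(E_i)|\leq5\eta$ for all $i$.
\end{enumerate}

The hypothesis is described by $B\log m$ bits, where $B=\poly(1/\eta,1/\alpha,N,N')$ does not depend on $m$. We now apply Occam's razor \cite{BEHW87}. A fixed hypothesis that errs by more than $5\eta$ with probability greater than $\delta$ passes all $m$ examples with probability at most $e^{-\delta m}$. A union bound shows that $m=\poly(B/\delta)$ makes the failure probability at most $\delta/2$. Allowing $O(\log(R/\eta\delta))$ attempts at step 2 in each round adds at most another $\delta/2$.

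The total time is $\poly(B/\delta)$. For $k\geq1$ we have $t=O\big(k^2\gamma^{-2}\log U\,(\log k+(K+1)\log N)\big)$, which gives the stated bound.
\end{proof}

The order of the parameters matters here. The noise rate $\zeta$ only has to be small compared with $1/M$, and $M$ is fixed before the conjunction is chosen. The full sample can then be as large as is needed to cover the rare event $C$.

\section{Slightly entangled states are learnable in quasi-polynomial time}
\label{sec:ent}

\begin{theorem}\label{thm:ent}
Let $s\geq1$ and $0<\epsilon\leq1/2$. Pure states of mean entanglement at most $s$ are learnable under Pauli measurements with precision $\epsilon/5$, accuracy $\epsilon$ and confidence $\delta$ in time
\[
\poly(1/\delta)\cdot\exp\big(e^{O(s/\epsilon^4)}\log^3n\big).
\]
In particular, for $L\geq2$ the time for $L$-entangled states is $\poly(1/\delta)\exp(L^{O(1/\epsilon^4)}\log^3n)$.
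\end{theorem}

The theorem also covers the reduced states of such pure states, since a Pauli measurement may act trivially on some qubits.

We first describe the states. Say that a vector \emph{has at most $d$ excitations} if there is a choice of orthonormal basis on each qubit in which it is supported on strings of Hamming weight at most $d$. Truncations of this kind are also used in \cite{Bak25} to find the closest product state.

\begin{lemma}\label{lem:structure}
Let $n$ be even, $s\geq1$ and $0<\epsilon<1$. There is an integer $d$, with $1/\epsilon\leq d=O(s/\epsilon^4)$ and depending only on $s$ and $\epsilon$, such that every $\psi$ with $s(\psi)\leq s$ is within distance $\epsilon$ of a vector
\[
\tilde\psi=\sum_{j=1}^rc_jv_j,\qquad\|\tilde\psi\|\leq1,\qquad r\leq e^d,\qquad\sum_j|c_j|\leq e^d .
\]
Each $v_j$ has norm at most $1$ and at most $d$ excitations, in bases that may depend on $j$.
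\end{lemma}

The proof is in the Appendix. The important point is that $r$ does not grow with $n$. A single $v_j$ may still involve $n^d$ parameters, and we next show that these enter through only a few queries.

The \emph{features of order $D$} are the indicators that a Pauli string has specified letters on a specified set of at most $D$ qubits. There are at most $(4n+1)^D$ of them. We shall use the following observation twice. Let $\nu(P)=\sum_i\nu_i(P_i)$, where each $\nu_i$ takes values in $\{0,1,2,3\}$. Write $\nu$ as a sum $b_1+b_2+\cdots$ of features of order $1$, with repetitions. Its two lowest binary digits are
\begin{equation}\label{eq:mod4}
\sum_ab_a\bmod2\qquad\text{and}\qquad\binom{\nu}{2}=\sum_{a<a'}b_ab_{a'}\bmod 2 .
\end{equation}
So $\nu\bmod4$ is determined by two linear queries on the features of order $2$.

\begin{lemma}\label{lem:element}
For every $d\geq1$ there are $D=O(d)$, $\gamma=e^{-O(d)}$ and $U=n^{O(d)}$ with the following property. Let $v,v'$ have norm at most $1$ and at most $d$ excitations, possibly in different bases, and let $g(P)=\langle v|P|v'\rangle$. There are five ontological queries and two linear queries, on the features of order $D$, such that $|g(P)-g(P')|\leq e^{-3d}$ whenever $P$ and $P'$ agree on the linear queries and the logarithms of their ontological queries differ by at most $\gamma$.
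\end{lemma}

\begin{proof}
Let $\{\phi_i^0,\phi_i^1\}$ and $\{\phi_i'^0,\phi_i'^1\}$ be the two bases on qubit $i$. Let $a_S$ and $a'_T$ be the amplitudes of $v$ and $v'$, indexed by sets of size at most $d$. With $M_i^{jl}=\langle\phi_i^j|P_i|\phi_i'^l\rangle$,
\begin{equation}\label{eq:expand}
g(P)=\sum_{S,T}\bar a_Sa'_T\prod_iM_i^{S_iT_i},
\end{equation}
where $S_i$ and $T_i$ indicate whether $i$ lies in $S$ and $T$. Write $m_i=M_i^{00}$, $\ell_i=1-|m_i|^2$ and $\Lambda(P)=\sum_i\ell_i$. Since $M_i$ is unitary, its diagonal entries have modulus $\sqrt{1-\ell_i}$ and its off-diagonal entries have modulus $\sqrt{\ell_i}$.

\medskip\noindent\emph{Bounding the sum.}
For $x_i\geq0$ let $K_i$ be the $2\times2$ matrix with diagonal entries $x_i$ and off-diagonal entries $\sqrt{\ell_i}$. Let $H=\mathrm{diag}(1,\frac12)$. The vector $(2^{|S|}|a_S|)_S$ has norm at most $2^d$, and likewise for $a'$. Therefore
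\[
\sum_{S,T}|a_S||a'_T|\prod_iK_i^{S_iT_i}\leq4^d\prod_i\|HK_iH\|
=4^d\prod_i\frac{5x_i+\sqrt{9x_i^2+16\ell_i}}{8}.
\]
The $i$th factor is at most $1-\ell_i/6$ if $x_i=\sqrt{1-\ell_i}$, and at most $1+\ell_i/3$ if $x_i=1$. These two choices give
\begin{equation}\label{eq:bounds}
|g(P)|\leq4^de^{-\Lambda/6},\qquad
\sum_{S,T}|a_S||a'_T|\prod_{i\in S\cup T}|M_i^{S_iT_i}|\leq4^de^{\Lambda/3}.
\end{equation}

\medskip\noindent\emph{Rounding the phases.}
This is the step that uses Pauli measurements. We claim that there are an angle $\theta_i$ and a function $\nu_i$ with values in $\{0,1,2,3\}$ such that
\begin{equation}\label{eq:phase}
|m_i(P_i)-\omega_i(P_i)|\leq7\ell_i(P_i),\qquad\text{where }\omega_i(P_i)=e^{\mathrm i\theta_i}\,\mathrm i^{\nu_i(P_i)} .
\end{equation}
Drop the index $i$ and write $\phi=\phi^0$. Choose the Pauli letter $Q$ that maximises $|m(Q)|$, so that $m(Q)\neq0$ and $\ell(Q)\leq\ell(P)$ for every letter $P$. Let $\theta=\arg m(Q)$ and $\chi=Q\phi'^0$.

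For a letter $P$, write $PQ=\mathrm i^{j}R$ with $R$ a Pauli letter. Then $m(P)=\mathrm i^j\langle\phi|R|\chi\rangle$, and $x=\langle\phi|R|\phi\rangle$ is real. The triangle inequality for trace distance, applied to $\phi$, $R\chi$ and $R\phi$, gives
\[
\sqrt{1-x^2}\leq\sqrt{\ell(P)}+\sqrt{\ell(Q)}\leq2\sqrt{\ell(P)} .
\]
Splitting $R\phi$ and $\chi$ into parts parallel and orthogonal to $\phi$, we get
\[
|m(P)-\mathrm i^jx\,m(Q)|\leq\sqrt{1-x^2}\sqrt{\ell(Q)}\leq2\ell(P).
\]
Let $\omega(P)=\mathrm i^j\operatorname{sgn}(x)e^{\mathrm i\theta}$, with $\operatorname{sgn}(0)=1$. Its distance from $\mathrm i^jx\,m(Q)$ is
\[
1-|x||m(Q)|\leq(1-x^2)+\ell(Q)\leq5\ell(P).
\]
This proves \eqref{eq:phase}.

\medskip\noindent\emph{A polynomial approximation.}
Put $\delta_i=m_i/\omega_i-1$, so that $\sum_i|\delta_i|\leq7\Lambda$. Take the factor $\Omega(P)=\prod_i\omega_i$ out of \eqref{eq:expand} and expand $\prod_{i\notin S\cup T}(1+\delta_i)$:
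\[
g(P)=\Omega(P)\sum_{S,T}\ \sum_{J\cap(S\cup T)=\emptyset}\bar a_Sa'_T\prod_{i\in S\cup T}\frac{M_i^{S_iT_i}}{\omega_i}\prod_{i\in J}\delta_i .
\]
Let $G(P)$ be the part of the double sum with $|J|\leq D_0$. By \eqref{eq:bounds}, its terms have total modulus at most $4^de^{\Lambda/3}e^{7\Lambda}\leq4^de^{8\Lambda}$. Also $\sum_{|J|>D_0}\prod_{i\in J}|\delta_i|\leq2^{-D_0}e^{14\Lambda}$, so
\begin{equation}\label{eq:trunc}
|g(P)-\Omega(P)G(P)|\leq2^{-D_0}4^de^{15\Lambda}.
\end{equation}

Each term of $G$ depends on at most $D=2d+D_0$ letters of $P$. So $G$ is a combination of features of order $D$. Each coefficient collects at most $4^D$ terms, each of modulus at most $7^D$. Separating the positive and negative parts of the real and imaginary parts of the coefficients gives $G=\sum_{j=0}^3\mathrm i^jG_j$. Each $G_j$ has non-negative coefficients of size at most $28^D$, and satisfies $G_j(P)\leq4^de^{8\Lambda(P)}$.

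\medskip\noindent\emph{The queries.}
The ontological queries are $1+\Lambda$ and $1+G_0,\dots,1+G_3$. Their values are at most $n^{O(D)}$. The linear queries are the two in \eqref{eq:mod4} for $\nu=\sum_i\nu_i$, and these determine $\Omega$.

Let $P$ and $P'$ be as in the statement, with $\gamma\leq\ln2$. If $\Lambda\geq60d$ at both, then $|g|\leq e^{-8d}$ at both by \eqref{eq:bounds}, and we are done. Otherwise $\Lambda\leq121d$ at both. Then $\Omega(P)=\Omega(P')$ and $|G_j(P)-G_j(P')|\leq\gamma(1+4^de^{968d})$. Together with \eqref{eq:trunc} this gives
\[
|g(P)-g(P')|\leq2^{1-D_0}4^de^{1815d}+4\gamma(1+4^de^{968d}).
\]
The right side is at most $e^{-3d}$ for $D_0=3000d$ and $\gamma=e^{-1000d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ent}]
Appending a qubit in state $|0\rangle$ to an odd number of qubits does not change the mean entanglement, so we may take $n$ even. Apply Lemma~\ref{lem:structure} with $\epsilon'=\epsilon/25$. For every $P$,
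\[
\Big|f_\psi(P)-\sum_{j,l}\bar c_jc_l\langle v_j|P|v_l\rangle\Big|\leq2\epsilon' .
\]
Take the queries of Lemma~\ref{lem:element} for all $r^2$ pairs $(v_j,v_l)$. If $P$ and $P'$ agree on them in the sense of that lemma, then
\[
|f_\psi(P)-f_\psi(P')|\leq4\epsilon'+e^{2d}e^{-3d}\leq5\epsilon'=\epsilon/5 .
\]
This is a $(5r^2,2r^2,\gamma,\epsilon/5)$ simulation with $r\leq e^d$, $\gamma=e^{-O(d)}$ and $\log(NU)=O(d\log n)$. Since $d=O(s/\epsilon^4)$, Theorem~\ref{thm:main} gives the result.
\end{proof}

\section{States of constant stabiliser rank are learnable in polynomial time}
\label{sec:stab}

A pure state has stabiliser rank at most $r$ if it is a linear combination of $r$ stabiliser states. Such states may be highly entangled. Their simulation needs no ontological queries, so Theorem~\ref{thm:main} gives polynomial time for fixed $r$. The case $r=1$ is the setting of \cite{Roc18}.

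\begin{theorem}\label{thm:stab}
For $0<\epsilon\leq1/2$, states of stabiliser rank at most $r$ are learnable under Pauli measurements with precision $\epsilon/5$, accuracy $\epsilon$ and confidence $\delta$ in time $n^{O(r^2)}\poly(1/\epsilon,1/\delta)$. No bound on the coefficients of the combination is needed.
\end{theorem}

\begin{proof}
Write a Pauli string as $P=\mathrm i^{\nu}X^aZ^b$, where $a,b\in\F^n$ and $\nu$ is the number of letters $Y$. For stabiliser states $\sigma$ and $\sigma'$,
\[
\langle\sigma|X^aZ^b|\sigma'\rangle=\sum_z(-1)^{b\cdot z}\,\sigma'(z)\,\overline{\sigma(z+a)} .
\]
This is $2^{n/2}$ times the amplitude at $(b,a)$ of a $2n$-qubit stabiliser state. That state is obtained from $\sigma'\otimes\bar\sigma$ by CNOTs from the first register to the second, followed by Hadamards on the first.

The amplitudes of a stabiliser state vanish outside an affine subspace, and on it are a constant times $\mathrm i^{l}(-1)^{q}$, where $l$ and $q$ are $\F$-valued polynomials of degree at most $1$ and $2$ \cite{DD03}. Every polynomial of degree at most $2$ in $(a,b)$ is linear in the features of order $2$. So three linear queries determine the displayed matrix element: one for the subspace, one for $l$ and one for $q$. By \eqref{eq:mod4}, two more determine $\mathrm i^\nu$.

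Hence $3r^2+2$ linear queries on $O(n^2)$ features determine $f_\psi(P)$ exactly. Apply Theorem~\ref{thm:main} with $k=0$.
\end{proof}

\section{More entanglement makes learning conditionally hard}
\label{sec:hard}

We now show that the exponential dependence on $L$ in Theorem~\ref{thm:ent} is necessary, under a subexponential form of Alekhnovich's assumption \cite{Ale03}.

\begin{assumption}\label{ass:lpn}
\textit{(Low-noise LPN)} There is a constant $0<a<1$ such that the following holds for all large $\kappa$. Let $G\in\F^{3\kappa\times\kappa}$ and $t\in\F^\kappa$ be uniform, and let $e$ have independent entries equal to $1$ with probability $p=1/(10\sqrt\kappa)$. No circuit of size $2^{\kappa^a}$ distinguishes $(G,Gt+e)$ from $(G,\text{uniform})$ with advantage more than $2^{-\kappa^a}$.
\end{assumption}

\begin{theorem}\label{thm:hard}
Suppose Assumption~\ref{ass:lpn} holds, and fix $0<\eta\leq1/10$. Learning under Pauli measurements with precision $\eta$ and $\epsilon=\delta=1/10$ takes time
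\begin{itemize}
\item $\exp(\Omega(\min\{L,n^a\}))$ for $L$-entangled states;
\item $\exp(\Omega(n^{a/2}))$ for matrix product states of bond dimension $2$.
\end{itemize}
The implied constants may depend on $\eta$ and $a$.
\end{theorem}

\begin{proof}
We follow the method of \cite{KV94}, using a learner to break Alekhnovich's encryption scheme with $L$ secret keys. We may suppose that $L$ exceeds a constant depending on $\eta$.

Let $L\leq\kappa$ and $n'=2\kappa+L$. Choose a uniform $G\in\F^{n'\times\kappa}$, uniform vectors $t_1,\dots,t_L$, and noise vectors $e_1,\dots,e_L$ of rate $p$. Form the public matrix
\[
B=[\,G\mid Gt_1+e_1\mid\cdots\mid Gt_L+e_L\,].
\]
Generate a string $x$ by tossing a fair coin. On heads, $x=z+w$, where $z$ is uniform subject to $z^TB=0$ and $w$ is a noise vector of rate $p$. On tails, $x=w$ with $w$ uniform. In both cases $x\cdot e_l=w\cdot e_l$ for all $l$, and $w$ is independent of the $e_l$. Put
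\[
F(x)=\frac1L\sum_l(-1)^{x\cdot e_l},\qquad y=(1-2p)^{|w|}.
\]
By Hoeffding's inequality, $|F(x)-y|\leq\eta/2$ except with probability $2e^{-\eta^2L/8}$. With probability $1-o(1)$, we have $y\geq1-4p^2n'\geq0.88$ on heads and $y=o(1)$ on tails. Anyone who knows $B$ can generate the pair $(x,y)$.

For the first claim take $\kappa=\lfloor n/4\rfloor$, replace $L$ by $\min\{L,\kappa\}$, and let
\[
\psi=L^{-1/2}\sum_l|e_l\rangle|l\rangle ,
\]
padded with qubits in state $|0\rangle$. It is a sum of $L$ product states, so it is $L$-entangled. The operator $Z^x$ on the first register has expectation value $F(x)$, and we report $y$ as its training value.

For the second claim take $L=\kappa=\lfloor\sqrt n/2\rfloor$ and let
\[
\psi=\bigotimes_{l=1}^L\Big(\sqrt{1-1/L}\,|0\rangle|0^{n'}\rangle+\sqrt{1/L}\,|1\rangle|e_l\rangle\Big),
\]
again padded. This has bond dimension $2$. Applying $Z^x$ to the second register of every block gives expectation value
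\[
(1-2/L)^{L(1-F(x))/2}=e^{F(x)-1}+O(1/L),
\]
and we report $e^{y-1}$.

Suppose a learner runs in time $T\leq\exp(c\min\{L,\kappa^a\})$ for a sufficiently small $c>0$. Generate its training set from $B$, and evaluate its hypothesis on a fresh $x$. Except with probability $1/20$, the reported values of all these examples are within $\eta$ of the truth. With probability $1-o(1)$, the value attached to the fresh $x$ is at least $0.88$ on heads and at most $0.38$ on tails. So comparing the prediction with $0.6$ reveals the fresh coin with probability at least $0.7$.

This experiment uses only $B$. Stopping the learner at time $T$, it is a circuit of size $\poly(T,\kappa)\leq2^{\kappa^a}$. We can replace the last $L$ columns of $B$ by uniform ones, one at a time, changing the success probability by at most $L2^{-\kappa^a}$. Up to statistical distance $O(2^{-\kappa})$, the matrix $B$ is then a uniformly random full-rank matrix whose left null space is the column space of a uniform $G'\in\F^{n'\times\kappa}$. It can therefore be generated from $G'$. The fresh $x$ is an LPN sample for $G'$ on heads and is uniform on tails. By Assumption~\ref{ass:lpn} the success probability is $1/2+o(1)$, a contradiction.
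\end{proof}

At any fixed accuracy $\epsilon\leq1/10$ and precision $\epsilon/5$, Theorems~\ref{thm:ent} and~\ref{thm:hard} thus locate the boundary. Quasi-polynomial learning is possible when $L=(\log n)^{O(1)}$. Under Assumption~\ref{ass:lpn}, it is impossible when $L=(\log n)^{\omega(1)}$. The lower bound does not address exact training data. We also leave open whether constant $L$ and constant accuracy allow polynomial time.

\appendix
\section*{Appendix}

Here we prove Lemma~\ref{lem:structure}. We first show that measuring half of the qubits leaves few excitations on the other half. Reducing correlations by measuring random qubits is an idea from \cite{BH16}. We need a version in which the bound is linear in the information gained.

For a pure state and a qubit $i$, let $p_i\leq1/2$ be the smaller eigenvalue of the reduced state of $i$. To \emph{probe} $i$ is to measure it in one of three bases, chosen uniformly: the eigenbasis of its reduced state, or the $X$ or $Y$ basis defined by that eigenbasis. For a set $R$ of other qubits, let $\chi(i,R)$ be the expected decrease in the entropy of $R$ caused by the probe. This is a Holevo quantity, so it is non-negative and cannot decrease when $R$ is enlarged.

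We write $F(\sigma,\tau)=\|\sqrt\sigma\sqrt\tau\|_1$. We use the standard facts that relative entropy satisfies $D(\sigma\|\tau)\geq\frac12\|\sigma-\tau\|_1^2$ and $D(\sigma\|\tau)\geq2(1-F(\sigma,\tau))$, and that $\sqrt{2(1-F)}$ is a metric.

\begin{lemma}\label{lem:probe}
If $R_1$ and $R_2$ partition the qubits other than $i$, then $p_i\leq6\big(\chi(i,R_1)+\chi(i,R_2)\big)$.
\end{lemma}

\begin{proof}
Assume $p=p_i>0$, and write the state as $\sqrt{1-p}\,|0\rangle|\alpha\rangle+\sqrt p\,|1\rangle|\beta\rangle$ with $\alpha\perp\beta$. Let $F$ be the fidelity of the reductions of $\alpha$ and $\beta$ to $R_2$.

A Holevo quantity is the average relative entropy between the conditional states and their mean. For the eigenbasis measurement both outcomes have probability at least $p$. By the triangle inequality for $\sqrt{2(1-F)}$, its Holevo quantity on $R_2$ is therefore at least $p(1-F)$.

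Let $\Gamma=\Tr_{R_2}|\alpha\rangle\langle\beta|$. By Uhlmann's theorem, $\|\Gamma\|_1=F$. The $X$ and $Y$ measurements have uniform outcomes. Their conditional states on $R_1$ differ from the mean by $\pm\sqrt{p(1-p)}\,(\Gamma+\Gamma^\dagger)$ and $\pm\mathrm i\sqrt{p(1-p)}\,(\Gamma-\Gamma^\dagger)$ respectively. So their Holevo quantities on $R_1$ sum to at least
\[
\tfrac12p(1-p)\big(\|\Gamma+\Gamma^\dagger\|_1^2+\|\Gamma-\Gamma^\dagger\|_1^2\big)\geq p(1-p)\|\Gamma\|_1^2\geq\tfrac12pF^2 .
\]
Hence $3\big(\chi(i,R_1)+\chi(i,R_2)\big)\geq p(1-F+F^2/2)\geq p/2$.
\end{proof}

For a set $B$ of qubits, let $e(B)$ be the infimum of $\Ex_v\sum_{i\in B}p_i(v)$ over finite pure-state ensembles $\rho_B=\Ex_v|v\rangle\langle v|$ for the reduced state of $\psi$ on $B$.

\begin{lemma}\label{lem:half}
If $n$ is even and $B$ is a uniformly random set of $n/2$ qubits, then $\Ex\,e(B)\leq12\,s(\psi)$.
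\end{lemma}

\begin{proof}
Order the qubits by a random permutation $\pi$, let $B$ be the last $n/2$, and probe the first $n/2$ in turn. Let $\psi_t$ be the state of the remaining qubits after $t$ probes, and let $\chi_t$ refer to that state. For fixed $\pi$ the decreases in the entropy of $B$ telescope, so
\[
\sum_{t<n/2}\Ex\,\chi_t(\pi_{t+1},B)\leq s(\psi).
\]

Apply Lemma~\ref{lem:probe} to $\psi_t$, with $i=\pi_{t+1}$, $R_1=B$ and $R_2=\{\pi_{t+2},\dots,\pi_{n/2}\}$. Given $\pi_1,\dots,\pi_{t+1}$ and the first $t$ probes, each of $R_1$ and $R_2$ is a uniformly random subset of its size among the other remaining qubits. Since $|R_2|\leq|B|$, monotonicity gives $\Ex\,\chi_t(i,R_2)\leq\Ex\,\chi_t(i,B)$. Thus
\[
\sum_{t<n/2}\Ex\,p_{\pi_{t+1}}(\psi_t)\leq12\,s(\psi).
\]

By symmetry, $\Ex\,p_{\pi_{t+1}}(\psi_t)=\Ex\,p_{\pi_n}(\psi_t)$. For fixed $\pi$, the reduced state of qubit $\pi_n$ is a martingale in $t$, and the least eigenvalue is concave. So this expectation is at least $\Ex\,p_{\pi_n}(\psi_{n/2})$. It follows that
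\[
\Ex\sum_{i\in B}p_i(\psi_{n/2})=\frac n2\,\Ex\,p_{\pi_n}(\psi_{n/2})\leq12\,s(\psi).
\]
Given $B$, the states $\psi_{n/2}$ form a finite ensemble for $\rho_B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
By Lemma~\ref{lem:half} there is a balanced cut $A|B$ with $S(\rho_B)+e(A)+e(B)\leq25s$. Put
\[
\xi=\epsilon^2/16,\qquad d_0=\lceil26s/\xi^2\rceil,\qquad r_0=\lceil e^{d_0}/\xi^2\rceil .
\]

Choose an ensemble for $\rho_B$ with $\Ex_v\sum_ip_i(v)\leq26s$. For each $v$, use the eigenbases of its one-qubit reduced states, with $|1\rangle$ the less likely vector. The expected Hamming weight of $v$ is then $\sum_ip_i(v)$. Let $\hat v$ be the projection of $v$ onto weights at most $d_0$. By Markov's inequality, $\Ex\|v-\hat v\|^2\leq\xi^2$.

Let $Q$ project onto the eigenvalues of $\rho_B$ that are at least $e^{-d_0}$. It has rank at most $e^{d_0}$, and $\Tr\rho_B(I-Q)\leq S(\rho_B)/d_0\leq\xi^2$. Draw $v_1,\dots,v_{r_0}$ independently from the ensemble, and set
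\[
\sigma_0=\frac1{r_0}\sum_j|v_j\rangle\langle v_j|,\qquad\sigma=\frac1{r_0}\sum_j|\hat v_j\rangle\langle\hat v_j| .
\]
We bound $\Ex\|\rho_B-\sigma\|_1$ in three parts.
\begin{itemize}
\item Since $\Ex\|\rho_B-\sigma_0\|_2^2\leq1/r_0$, we have $\Ex\|Q(\rho_B-\sigma_0)Q\|_1\leq\sqrt{e^{d_0}/r_0}\leq\xi$.
\item The gentle measurement inequality $\|\tau-Q\tau Q\|_1\leq2\sqrt{\Tr\tau(I-Q)}$, applied to $\rho_B$ and to $\sigma_0$, contributes at most $4\xi$ in expectation.
\item Finally, $\Ex\|\sigma_0-\sigma\|_1\leq2\,\Ex\|v-\hat v\|\leq2\xi$.
\end{itemize}
Fix a draw with $\|\rho_B-\sigma\|_1\leq7\xi$.

Let $\Pi_B$ project onto the eigenvalues of $\sigma$ that are at least $\xi/r_0$. As $\sigma$ has rank at most $r_0$, we have $\Tr\sigma(I-\Pi_B)\leq\xi$, and so $\Tr\rho_B(I-\Pi_B)\leq8\xi$. With the inverse taken on the range of $\Pi_B$,
\[
\Pi_B=\sum_j|\hat v_j\rangle\langle w_j|,\qquad w_j=\frac1{r_0}\sigma^{-1}\Pi_B\hat v_j,\qquad\|w_j\|\leq1/\xi .
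\]

Construct $\Pi_A$ in the same way, and let $\tilde\psi=(\Pi_A\otimes\Pi_B)\psi$. Then $\|\tilde\psi\|\leq1$ and $\|\psi-\tilde\psi\|^2\leq16\xi=\epsilon^2$. Expanding the two projectors writes $\tilde\psi$ as a combination of $r_0^2$ tensor products of truncated vectors, with coefficients of modulus at most $\xi^{-2}$. Each such product has norm at most $1$ and at most $2d_0$ excitations. Since $r_0^2\xi^{-2}\leq4\xi^{-6}e^{2d_0}\leq e^{3d_0}$, the lemma holds with $d=3d_0$.
\end{proof}

\end{document}
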